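# The Range–Accuracy Limit of Narrowband Multi-Frequency Interferometry under Small Bounded Phase Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei and Qi showed that prime frequency spacings, suitably ordered, can improve both the unambiguous measurement range (UMR) and the moderate-SNR mean squared error (MMSE) of multi-frequency interferometry. We determine how far the two can be improved together when each phase error is below $\delta/2$ cycles. For every fixed number $N\ge3$ of frequencies, we find the exact region of attainable range and MMSE as $\delta\to0$, with relative bandwidth $o(\delta)$. At asymptotically minimal MMSE in a band of width $B$, the largest range free of outliers is
$$(1+o(1))\,\frac{c\,\delta^{2-N}}{B\lfloor N^2/4\rfloor}.$$
The upper bound comes from a volume inequality. We show that it is asymptotically tight exactly for patterns with at most three clusters of frequencies, and that such patterns trace out the whole boundary of the region. Every boundary point is attained with distinct prime spacings and with essentially the whole nominal UMR usable. In contrast, consecutive primes fall short by a power of $\delta$ when $N\ge5$. For $N\ge4$, a closed-form pattern and estimator approach the minimal-MMSE point without search.

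## I. Introduction

Multi-frequency interferometry (MFI) recovers a distance from wrapped phases measured at several frequencies. Wei and Qi [1] judge a frequency pattern by three criteria:

- the length of the UMR;
- the mean squared error of the estimate;
- the resistance to outliers, which are estimates outside the main lobe.

Their design takes consecutive primes as spacings and puts the largest spacings in the middle of the band. It improves range and accuracy at once, although these are commonly regarded as competing. This paper locates the point at which they must compete. We work below the second of the two thresholds described in [1], where a slip of one carrier cycle cannot be detected and the accuracy depends on the pattern.

### A. Related work

Towers et al. [2] introduced geometric patterns, and Wei and Qi [3] later combined a more flexible geometric pattern with a closed-form estimator. In our setting, the nominal range of the latter is fully usable only up to $(c/B)(2\delta)^{2-N}$; see Section IV.

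Bounded errors are the standard model for the robust Chinese remainder theorem (CRT) [4]. For given moduli, the trade-off between range and error bound is characterized in [5], [6]. Yan et al. [7] find optimal coprime moduli for two, three and four channels. These works require all folding integers to be recovered, including the carrier cycle. When that cycle is lost, the relevant projection is along a plane instead of a line, and the MMSE becomes a second objective. We know of no earlier matching bounds for this problem.

Akhlaq et al. [8] select wavelengths for Gaussian noise by searching for a good lattice. With unrestricted integer frequencies, projections of the cubic lattice can approximate any lattice [9], [10]. We use this idea and prove a version in which every spacing is prime. We also use Minkowski's volume argument, McMullen's results on tilings [11], [12], and the Conway–Sloane rounding rule [13].

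### B. Our work

Theorem 1 bounds the range of every pattern in terms of the sum of its pairwise frequency differences. The MMSE is governed by the sum of their squares. Minimizing the first sum subject to the second leads to patterns with at most three clusters. By Theorem 4, these are precisely the patterns for which the bound is asymptotically tight. Together these facts give the exact region for fixed $N$, small errors and a narrow band (Theorem 2).

Theorem 3 shows that primality of the spacings costs nothing in this limit. Proposition 1 shows that taking consecutive primes does have a cost. Theorem 5 gives an explicit design with a guarantee at finite $\delta$.

*Notation:* Phases are measured in cycles, and $c=1$. We write $d=N-2\ge1$ and $g_k=k(N-k)$. The all-one vector is $\mathbf 1$, and the coordinate vectors are $e_i$. The *spread* of a vector is its largest entry minus its smallest. The difference map
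$$Dy=(y_2-y_1,\dots,y_N-y_{N-1})$$
has kernel $\mathbb R\mathbf 1$ and maps $\mathbb Z^N$ onto $\mathbb Z^{N-1}$. It satisfies
$$|\det(Dy^{(1)},\dots,Dy^{(N-1)})|=|\det(\mathbf 1,y^{(1)},\dots,y^{(N-1)})|.\tag{1}$$

## II. Problem Formulation and Performance Analysis

### A. System model

A pattern is a vector $f$ with $0<f_1<\dots<f_N\le f_1+B$. A range $q_0$ produces the phases
$$\varphi_i=f_iq_0+w_i\pmod 1,\qquad |w_i|<\delta/2,$$
where $0<\delta\le1/4$. This covers, for example, any multipath whose total amplitude relative to the direct path is below $\sin\pi\delta$.

The *shape* of the pattern is $x=(f-f_1\mathbf 1)/B$. It lies in the simplex
$$\mathcal X=\{x\in\mathbb R^N:0=x_1\le\dots\le x_N\le1\}.$$
Points of $\mathcal X$ with repeated entries arise as limits of shapes, and a maximal set of equal entries is a *cluster*. Put
$$U(x)=\operatorname{span}(\mathbf 1,x),\qquad G(x)=\sum_{i<j}(x_j-x_i),\qquad V(x)=\sum_{i<j}(x_j-x_i)^2.$$

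### B. Maximum unambiguous range

Two ranges differing by $s$ can produce the same phases exactly when $\|sf-n\|_\infty<\delta$ for some $n\in\mathbb Z^N$. If $n\in\mathbb Z\mathbf 1$, then $|s|(f_N-f_1)<2\delta\le1/2$, so $s$ is inside the main lobe. Otherwise $|s|(f_N-f_1)>1-2\delta\ge1/2$, so $s$ is outside it. The range free of outliers is therefore
$$L(\delta)=\inf\{|s|:\ \|sf-n\|_\infty<\delta,\ n\in\mathbb Z^N\setminus\mathbb Z\mathbf 1\}.$$
If the phases also contain an unknown common offset, it becomes the *envelope range*
$$L_e(\delta)=\inf\{|s|:\ \|sf+\phi\mathbf 1-n\|_\infty<\delta,\ \phi\in\mathbb R,\ n\in\mathbb Z^N\setminus\mathbb Z\mathbf 1\}.$$
This depends only on the spacings. In a narrow band the two ranges are closely related.

**Lemma 1.** If $\eta=B/(4f_1)<\delta$, then
$$L_e(\delta)\le L(\delta)\le L_e(\delta-\eta)+\frac1{2f_1}.$$

*Proof.* The first inequality follows by taking $\phi=0$. For the second, subtract an integer from $\phi$ so that $|\phi|\le1/2$. Put $f_c=(f_1+f_N)/2$ and $s'=s+\phi/f_c$. Then $s'f-(sf+\phi\mathbf 1)$ has entries $\phi(f_i/f_c-1)$, each of size at most $\eta$. ∎

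If the spacings have greatest common divisor (GCD) $\Delta$, we call $1/\Delta$ the *nominal UMR*. Up to a fraction of a wavelength, it is the practical UMR of [1].

**Lemma 2.** If the spacings have GCD $\Delta$, then $L_e(\delta)\le1/\Delta$. If also every integer vector outside $U(x)$ has sup-norm distance at least $\delta$ from $U(x)$, then
$$L_e(\delta)\ge\frac1\Delta-\frac{2\delta}{f_N-f_1}.$$

*Proof.* The vectors $\mathbf 1$ and $z=(f-f_1\mathbf 1)/\Delta$ form a basis of $U(x)\cap\mathbb Z^N$. Taking $n=z$ gives the first claim. Under the extra hypothesis, every $n$ in the definition of $L_e$ equals $jz+j'\mathbf 1$ for integers $j\ne0$ and $j'$. Comparing the first and last coordinates gives $|s-j/\Delta|(f_N-f_1)<2\delta$. ∎

**Theorem 1.** Every pattern satisfies
$$L_e(\delta)\le\frac{\delta^{-d}}{\sum_{i<j}(f_j-f_i)}=\frac{\delta^{-d}}{B\,G(x)}.\tag{2}$$

*Proof.* For a finite $R$ with $0<R\le L_e(\delta)$, let
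$$\mathcal K=\{D(sf+w):|s|<R/2,\ \|w\|_\infty<\delta/2\}\subset\mathbb R^{N-1}.\tag{3}$$
By the definition of $L_e$, the set $\mathcal K-\mathcal K$ contains no nonzero integer point. The integer translates of $\mathcal K$ are thus disjoint, and $\operatorname{vol}\mathcal K\le1$.

The closure of $\mathcal K$ is a zonotope, that is, a sum of segments. Its generators are $R\,Df,\delta De_1,\dots,\delta De_N$. Its volume is the sum of the absolute determinants of all choices of $N-1$ generators. By (1),
$$\operatorname{vol}\mathcal K=N\delta^{N-1}+R\,\delta^{d}\sum_{i<j}(f_j-f_i).\tag{4}$$
This proves (2). ∎

*Remark:* Reducing the GCD increases the nominal UMR without limit, but cannot take the envelope range past (2).

### C. MSE

For zero-mean uncorrelated errors of variance $\sigma^2$, the MMSE expression of [1] reads
$$\mathrm{MMSE}=\frac{\sigma^2}{\sum_i(f_i-\bar f)^2}=\frac{N\sigma^2}{B^2V(x)}.\tag{5}$$
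It is the variance of the slope of the least-squares line through the correctly unwrapped phases. We therefore measure accuracy by $V$.

Since $V\le G$ on $\mathcal X$, Theorem 1 gives a trade-off at every $N$ and $\delta$:
$$B\,L_e(\delta)\,V(x)\le\delta^{-d}.\tag{6}$$

To sharpen it, note that the vertices of $\mathcal X$ are $t_0=0$ and the vectors $t_k$, $1\le k<N$, consisting of $k$ zeros followed by $N-k$ ones. We have $G(t_k)=V(t_k)=g_k$. By convexity, $\max V=\lfloor N^2/4\rfloor$. For $0<v\le\lfloor N^2/4\rfloor$, define
$$G_*(v)=\min\{G(x):x\in\mathcal X,\ V(x)\ge v\}.$$

**Lemma 3.** The minimum is attained at a point with at most three clusters. It equals the least value of $(1-u)g_i+ug_j$ over $0\le i<j<N$ and $0\le u\le1$, subject to
$$(1-u)g_i+ug_j-u(1-u)g_{j-i}\ge v.\tag{7}$$
In particular, $G_*(g_k)=g_k$ for $1\le k<N$.

*Proof.* The function $G$ is linear on $\mathcal X$. On the slice $\{G=G_*(v)\}$, the convex function $V$ has its maximum at an extreme point. An extreme point of a hyperplane slice of a simplex lies on an edge, so it has the form $(1-u)t_i+ut_j$. Such a vector has at most three distinct entries.

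As $V$ is a quadratic form, its value there is
$$(1-u)V(t_i)+uV(t_j)-u(1-u)V(t_i-t_j).$$
Since $V(t_i-t_j)=g_{j-i}$, this is the left side of (7). The last claim follows from $G\ge V$ and the choice $x=t_k$. ∎

Fix $N$. Call a pair $(\ell,v)$ *attainable* if there are bands and patterns, depending on $\delta$, such that as $\delta\to0$,
$$B/f_1=o(\delta),\qquad \liminf\delta^dB\,L(\delta)\ge\ell,\qquad\liminf V(x)\ge v.$$

**Theorem 2.** Let $N\ge3$, $\ell>0$ and $0<v\le\lfloor N^2/4\rfloor$. Then $(\ell,v)$ is attainable if and only if
$$\ell\le1/G_*(v).$$
Each attainable pair can be attained with spacings that are distinct primes times a common $\Delta$, and with $\Delta L_e(\delta)\to1$.

*Proof.* Suppose the pair is attainable. Pass to a sequence along which the shapes converge to a point $x^*$, so that $V(x^*)\ge v$. By Lemma 1 and Theorem 1,
$$\delta^dB\,L(\delta)\le\frac{(1-\eta/\delta)^{-d}}{G(x)}+\frac{\delta^dB}{2f_1}\longrightarrow\frac1{G(x^*)}\le\frac1{G_*(v)}.$$
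Conversely, apply Theorem 4 below to the minimizer in Lemma 3, and use $L\ge L_e$. ∎

## III. Frequency Design

### A. Prime spacing design for UMR and outliers

The next theorem converts a lattice packing into a pattern with prime spacings.

**Theorem 3.** Fix a norm on $\mathbb R^N$ and a nonzero $x\in\mathcal X$. Let $b_1,\dots,b_d\in\mathbb R^N$ satisfy
$$h=|\det(\mathbf 1,x,b_1,\dots,b_d)|>0.$$
Suppose every nonzero integer combination of the $b_i$ has distance at least $1$ from $U(x)$. Then, in any band and for all small $\delta$, there is a pattern with these properties:

1. Its spacings are distinct primes times a common $\Delta$.
2. Its shape $x'$ tends to $x$, and $\delta^dB/\Delta\to1/h$, as $\delta\to0$.
3. Every integer vector outside $U(x')$ has distance at least $\delta$ from $U(x')$.

Among the spacings that vanish in $x$, the order by size may be prescribed.

*Proof.* See Appendix A. ∎

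The Euclidean case is relevant to Gaussian noise. For a pattern with GCD $\Delta$, let $\rho$ be the least Euclidean distance from $U(x)$ to an integer vector outside it. This is the minimum distance of the lattice decoded by least-squares unwrapping with a free common phase. Let $\gamma_d$ be Hermite's constant, the largest squared minimum distance of a lattice of covolume one in $\mathbb R^d$.

**Corollary 1.** Every such pattern satisfies
$$(B/\Delta)\sqrt{V(x)}\,\rho^d\le\gamma_d^{d/2}.$$
For every nonzero limiting shape, patterns with distinct prime spacings approach equality as $\rho\to0$.

*Proof.* The basis $\mathbf 1,z$ in Lemma 2 spans a parallelogram of area $(B/\Delta)\sqrt{V(x)}$. The orthogonal projection of $\mathbb Z^N$ onto $U(x)^\perp$ has the reciprocal covolume, which gives the inequality. For attainment, apply Theorem 3 to a basis of a densest lattice of minimum distance one in $U(x)^\perp$. Then $h=\sqrt{V(x)}\,\gamma_d^{-d/2}$. ∎

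The freedom to choose non-consecutive primes is essential.

**Proposition 1.** Suppose the spacings are $\Delta$ times $N-1$ consecutive primes, in any order. Then
$$(f_N-f_1)L_e(\delta)=O_N(\delta^{-40/19}),$$
uniformly in $\Delta$ and in the first prime.

*Proof.* Let $p$ and $p'$ be the smallest and largest of the primes. Baker, Harman and Pintz [14] proved that the gap after a prime $p$ is $O(p^{21/40})$. Hence $p'-p=O_N(p^{21/40})$.

Take $s=1/(p\Delta)$, $\phi=-sf_1$ and $n=(0,1,\dots,N-1)$. Every entry of $sf+\phi\mathbf 1-n$ lies in $[0,N(p'-p)/p]$. If $N(p'-p)/p<\delta$, then $(f_N-f_1)L_e\le Np'/p=O_N(1)$. Otherwise $p=O_N(\delta^{-40/19})$, and Lemma 2 gives $(f_N-f_1)L_e\le Np'$. ∎

*Remark:* A fixed accuracy $V\ge v$ keeps $(f_N-f_1)/B$ bounded below. For fixed $N\ge5$, no choice of parameters in the algorithm of [1] can therefore reach the optimal order $\delta^{2-N}$.

### B. Shape design

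**Theorem 4.** Let $x\in\mathcal X$ be nonzero. There are patterns whose shapes tend to $x$ and which satisfy
$$\delta^dB\,L_e(\delta)\to1/G(x)\qquad(\delta\to0)$$
if and only if $x$ has at most three clusters. In that case the spacings can be distinct primes times $\Delta$, with $\Delta L_e(\delta)\to1$.

*Proof.* Necessity is proved in Appendix B. For sufficiency, let $C$ be the $2\times N$ matrix whose $i$th column is $(0,1)^T$, $(1,1)^T$ or $(1,0)^T$, according as $x_i$ lies in the lowest, middle or highest cluster. The middle cluster may be absent. Then $C$ maps $\mathbb Z^N$ onto $\mathbb Z^2$. Let $b_1,\dots,b_d$ be a basis of its integer kernel.

Every minor of $C$ on columns $i<j$ from different clusters equals $-1$. Completing the $b_i$ to a basis of $\mathbb Z^N$ and applying the Cauchy–Binet formula gives
$$|\det(\mathbf 1,x,b_1,\dots,b_d)|=|\det(C\mathbf 1,Cx)|=G(x).$$

Let $b\ne0$ be an integer vector with $Cb=0$. Its sums over the three clusters are $S,-S,S$ for some integer $S$.

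- If $S=0$, some cluster contains an entry at least $1$ and an entry at most $-1$. Every vector of $U(x)$ is constant on that cluster.
- If $S\ne0$, we may assume $S>0$. The three clusters then contain entries at least $1$, at most $-1$ and at least $1$, in that order. An affine function of $x_i$ cannot have the signs $+,-,+$.

In either case $b$ has sup-norm distance at least $1$ from $U(x)$. Theorem 3 with $h=G(x)$, followed by Lemma 2, completes the proof. ∎

*Remark:* For $x=t_{\lceil N/2\rceil}$, only the central spacing survives in the limit, and the others may be ordered freely. Thus prime spacings in the min-error permutation of [1] attain the minimal-MMSE point of Theorem 2.

### C. Algorithm

Theorem 3 is an existence result. We now give explicit patterns with two clusters.

Let $k\ge2$ and $r=km+1\ge6$, where $m$ is an integer. Define
$$z_i=\frac{r^{k-1}-r^{k-1-i}}k\quad(1\le i<k),\qquad z_k=r^{k-1}-\sum_{i<k}z_i=\frac{r^k-1}{k(r-1)}.$$
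These are increasing integers. The *block of size $k$* has modulus $M=z_1=mr^{k-2}$ and offsets $\alpha_i=z_i/M-1$. The offsets start at $0$, have mean $1/(r-1)$, and are less than $(2r-1)/(r-1)^2<1/2$. The first $k-1$ entries form a geometric pattern as in [2]. The last makes the limit of that pattern equal to the mean of the block.

With $y_0=0$ and $\Sigma y=\sum_{i=1}^ky_i$, define a linear map $T$ on $\mathbb R^k$ by
$$(Ty)_i=ry_i-y_{i-1}-m\Sigma y\quad(i<k),\qquad (Ty)_k=(r-1)y_k-y_{k-1}-m\Sigma y.$$
Direct substitution gives
$$\Sigma(Ty)=0,\qquad Tz=0,\qquad T\mathbf 1=e_1-e_k.\tag{8}$$

For $u\in\mathbb R^k$, round $-T(u-u_1\mathbf 1)$ to an integer vector $\nu$ of sum zero. This is done by rounding up the entries with the largest fractional parts and rounding down the rest [13]. Put
$$\mathcal D_k(u)=\Big(\nu_1+(r-1)\sum_{i=2}^{k-1}r^{i-2}\nu_i\Big)\bmod M.$$

**Lemma 4.** Let $\delta\le1/(r+2)$. Suppose
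$$u_i\equiv\phi+\alpha_i(j+\omega)+w_i\pmod1,$$
where $j\in\mathbb Z$, $|\omega|<\delta$ and $|w_i|<\delta/2$. Then $\mathcal D_k(u)=j\bmod M$.

*Proof.* Since $\alpha=z/M-\mathbf 1$, there is an integer vector $n$ with $n_1=j$ such that
$$u-u_1\mathbf 1=(j+\omega)z/M-(\omega+w_1)\mathbf 1+w-n.$$
By (8), the vector being rounded is $Tn+\xi$, where
$$\xi=(\omega+w_1)(e_1-e_k)-Tw.$$
The quantity $|\xi_i-m\Sigma w|$ is less than $(r+1)\delta/2$ for $i<k$, and less than $(r+3)\delta/2$ for $i=k$. So $\xi$ has spread less than $(r+2)\delta\le1$.

The rounding residual has spread at most $1$. Hence $\nu-Tn$ is an integer vector of sum zero and spread less than $2$, which forces $\nu=Tn$.

Telescoping gives
$$k\sum_{i<k}r^{i-1}\nu_i=\Sigma n-r^{k-1}(\Sigma n-kn_{k-1}).$$
Combining this with $\nu_1=rn_1-m\Sigma n$ yields
$$n_1=\nu_1+(r-1)\sum_{i=2}^{k-1}r^{i-2}\nu_i+M(\Sigma n-kn_{k-1}).$$
The claim follows. ∎

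**Table I. The two-block method**

| Step | Operation |
|---|---|
| 1 | Choose $2\le k\le N-2$, and $r\ge6$ congruent to $1$ modulo both $k$ and $N-k$. Form the blocks $(\alpha,M)$ and $(\alpha',M')$ of these sizes. |
| 2 | Measure phases $y_i$ at $f_1+B\alpha_i$ and phases $y_i'$ at $f_1+B(1-\alpha_i'/M)$. |
| 3 | Set $\tau=(y_1'-y_1)\bmod1$. |
| 4 | Set $j_0=\mathcal D_k(y-\tau\alpha)$. |
| 5 | Set $j_1=\mathcal D_{N-k}\big(-y'-(j_0+\tau)\alpha'/M\big)$. |
| 6 | Output $\hat q=(\tau+j_0+Mj_1)/B$. |

**Theorem 5.** Let $N\ge4$, choose $k$ and $r$ as in Table I, and put $\delta=1/(r+2)$. For every carrier and every common phase offset, the method recovers $q_0$ modulo $MM'/B$ with error below $\delta/B$. Moreover,
$$B\,L_e(\delta)+2\delta\ \ge\ MM'=\frac{(r-1)^2r^{N-4}}{g_k}\ \ge\ (1-3\delta)^d\,\frac{\delta^{-d}}{g_k},$$
and
$$V(x)\ge g_k\Big(1-\frac{1+1/M}{r-1}\Big)^2.$$

*Proof.* Let $w,w'$ be the errors in the two blocks. Step 3 gives $Bq_0=j+\tau+\omega$, where $j\in\mathbb Z$ and $\omega=w_1-w_1'$. By Lemma 4, Step 4 returns $j_0=j\bmod M$.

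Write $j=j_0+Mj'$. Up to a common offset and integers, the input of Step 5 is $\alpha'(j'+\omega/M)-w'$. Thus $j_1=j'\bmod M'$, which proves the first claim.

Consequently, two ranges that produce the same phases differ by an amount within $2\delta/B$ of a multiple of $MM'/B$. Outside the main lobe this multiple is nonzero, which gives the bound on $L_e$.

Finally, the $g_k$ differences $x_j-x_i$ between the two blocks have mean $1-(1+1/M)/(r-1)$. The Cauchy–Schwarz inequality gives the bound on $V$. ∎

*Remark:* The estimate predicts each phase difference from $y_1$ to within $2\delta\le1/4$. It therefore unwraps all the phases, up to a common integer and a whole period. A line fit then achieves (5). As $r\to\infty$, the design approaches the boundary point $(1/g_k,g_k)$.

## IV. Numerical Examples

The numbers below are evaluations of the formulas above.

*The boundary.* For $N=4$, Lemma 3 gives $G_*(v)=\sqrt{3v}$ when $v\le3$, and $G_*(v)=2\sqrt v$ when $3<v\le4$. The optimal range is thus a discontinuous function of the required accuracy.

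Three clusters can be necessary. Take $N=6$ and let $v$ decrease to $5$. Two clusters require $G\ge\sqrt{8v}>6.32$. On the edge from $t_1$ to $t_2$ we have $G=5+3u$ and $V=5-2u+5u^2$, so $G$ can approach $6.2$.

*Geometric patterns.* Up to reflection, the pattern of [3] has shape $(0,r^{-d},\dots,r^{-1},1)$ and nominal range $r^d/B$. Take $s=1/B$ and $n=e_N$. With a suitable common offset, every residual has size at most $1/(2r)$. So $L_e\le1/B$ unless $r\le1/(2\delta)$, and a fully usable nominal range is at most $(2\delta)^{-d}/B$. Even at minimal MMSE, the optimum exceeds this by the asymptotic factor $2^{N-2}/\lfloor N^2/4\rfloor$:

| $N$ | 4 | 6 | 8 | 12 | 16 |
|---|---|---|---|---|---|
| Factor | 1 | 1.78 | 4 | 28.4 | 256 |

*A finite design.* Take $N=8$, $k=4$ and $r=25$, so that $z=(3750,3900,3906,4069)$. Table I tolerates phase errors up to $6.6^\circ$ over a range of $1.40\times10^7/B$. Its MMSE is within $9\%$ of the minimum. At this tolerance, the geometric limit above is about $6.05\times10^6/B$. By (6), no pattern of equal or better accuracy has $1.9$ times the envelope range of this design.

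## V. Conclusion and Discussion

For fixed $N$, bounded errors with $\delta\to0$, and relative bandwidth $o(\delta)$, we have shown the following.

- The attainable pairs of range and accuracy are exactly those with $\ell\,G_*(v)\le1$.
- The volume bound is tight exactly for shapes with at most three clusters.
- Distinct prime spacings attain the whole boundary, while consecutive primes lose a power of $\delta$ for $N\ge5$.
- For $N\ge4$, a closed-form design and estimator approach the minimal-MMSE point.

The bounds (2) and (6) hold for every $N$ and $\delta\le1/4$, but we have not shown that they are tight when $N$ is large compared with $1/\delta$. For Gaussian noise, Corollary 1 treats the minimum distance and does not give the outlier probability at finite SNR. The exact region near the second threshold, where $B/f_1$ is comparable with $\delta$, is also left open.

## Appendix A: Proof of Theorem 3

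Besides the prime number theorem, we use two published results.

- **The large sieve** [15, Theorem 7.13]. For complex numbers $\beta_n$, with the star denoting a sum over primitive characters,
$$\sum_{P\le R}\ \sum_{\chi\bmod P}^{*}\Big|\sum_{n\le X}\beta_n\chi(n)\Big|^2\le(R^2+X)\sum_{n\le X}|\beta_n|^2.$$
- **Equidistribution of Hecke points** [16]. Let $d\ge2$. As the prime $P$ tends to infinity, the sublattices of $\mathbb Z^d$ of index $P$, rescaled to covolume one, become equidistributed in $\mathrm{SL}_d(\mathbb R)/\mathrm{SL}_d(\mathbb Z)$. By duality, so do the lattices containing $\mathbb Z^d$ with index $P$.

**Lemma 5.** Let $\Lambda\subset\mathbb R^d$ be a lattice of covolume one. Let $I_1,\dots,I_d$ be disjoint closed subintervals of $(0,1)$ of positive length, and let $0<\epsilon<1$. For all large $Q$, there are primes $P\in[Q,(1+\epsilon)Q]$ and $p_i\in QI_i$ such that
$$\mathbb Z^d+\mathbb Z\,\frac{(p_1,\dots,p_d)}P=P^{-1/d}A\Lambda$$
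for some matrix $A$ with $\|A-I\|<\epsilon$.

*Proof.* For $d=1$, any such primes work with $A=I$. Let $d\ge2$, and let $\mathcal P_i$ be the set of primes in $QI_i$. Then $|\mathcal P_i|\gg Q/\log Q$.

Put $S_i(\chi)=\sum_{p\in\mathcal P_i}\chi(p)$. Its square is a character sum of length at most $Q^2$, with coefficients between $0$ and $2$. The large sieve gives
$$\sum_{P\le2Q}\ \sum_{\chi\bmod P}^*\ \sum_{i=1}^d|S_i(\chi)|^4\le20dQ^4.$$
There are $\gg Q/\log Q$ primes in $[Q,(1+\epsilon)Q]$, so one of them, $P$, contributes $O(Q^3\log Q)$. Fix it, and put $s_i=S_i/|\mathcal P_i|$. Every nonprincipal character modulo $P$ is primitive, so
$$\max_{\chi\ne\chi_0}|s_i(\chi)|^2\ll Q^{-1/2}\log^{5/2}Q.\tag{9}$$
The elements of $\mathcal P_i$ are distinct nonzero residues modulo $P$. Orthogonality therefore gives
$$\sum_\chi|s_i(\chi)|^2=\frac{P-1}{|\mathcal P_i|}\ll\log Q.\tag{10}$$

Choose $p_i\in\mathcal P_i$ independently and uniformly. Consider the class of $(p_1,\dots,p_d)$ in the group $H=(\mathbb F_P^\times)^d/\mathbb F_P^\times$, where the quotient is by scalar multiples. The characters of $H$ are the tuples $(\chi_1,\dots,\chi_d)$ with principal product. The corresponding Fourier coefficient of the random class is $\prod_is_i(\chi_i)$.

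A nontrivial tuple has a nonprincipal component, and that component is determined by the others. Apply (9) to it and sum over the others using (10). The sum of the squared moduli of all nontrivial Fourier coefficients is then
$$O\big(Q^{-1/2}\log^{d+3/2}Q\big)=o(1).$$
By Parseval's identity and the Cauchy–Schwarz inequality, the class is within $o(1)$ of uniform in total variation.

The lattice in the statement depends only on this class. Lattices containing $\mathbb Z^d$ with index $P$ correspond to lines in $\mathbb F_P^d$, and $H$ accounts for all but a fraction $O(1/P)$ of these lines. The set
$$\{A\Lambda:\det A=1,\ \|A-I\|<\epsilon\}$$
is open and nonempty. By equidistribution, our rescaled random lattice lies in it with probability bounded away from zero. ∎

Now put $a=Dx$ and choose an index $\kappa$ with $a_\kappa$ maximal. Define $\Pi_x:\mathbb R^N\to\mathbb R^d$ by
$$\Pi_xy=\Big((Dy)_i-\frac{a_i}{a_\kappa}(Dy)_\kappa\Big)_{i\ne\kappa}.\tag{11}$$
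This map is onto, with kernel $U(x)$. By (1) and row elimination, the vectors $\Pi_xb_i$ generate a lattice $\Lambda_0$ of covolume $h/a_\kappa$. If $\mathcal B$ is the open unit ball of the given norm, the hypothesis says that
$$\Lambda_0\cap\Pi_x\mathcal B=\{0\}.\tag{12}$$

Fix a small $\epsilon>0$. For $i\ne\kappa$, choose disjoint intervals $I_i\subset(0,1)$ lying within $\epsilon$ of $a_i/a_\kappa$. Those with $a_i=0$ can be placed in any order. Apply Lemma 5 to $\Lambda_0$ rescaled to covolume one, with $Q$ to be chosen below.

Use $P\Delta$ as spacing number $\kappa$ and the numbers $p_i\Delta$ as the other spacings. Choose $\Delta$ so that their sum is $x_NB$. The primes are distinct, and the resulting shape satisfies
$$x'=x+O(\epsilon),\qquad B/\Delta=(1+O(\epsilon))P/a_\kappa.\tag{13}$$
With the same index $\kappa$ in (11), Lemma 5 gives
$$\Pi_{x'}\mathbb Z^N=\mu A\Lambda_0,\qquad\mu^d=\frac{a_\kappa}{hP}.$$

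We have $A^{-1}\Pi_{x'}=\Pi_x+O(\epsilon)$, and $\Pi_x\mathcal B$ is a convex neighborhood of zero. Hence
$$A^{-1}\Pi_{x'}\mathcal B\subset(1+K\epsilon)\Pi_x\mathcal B,$$
where $K$ depends only on $x$ and the norm. Take
$$Q=\frac{a_\kappa\,\delta^{-d}}{h(1+\epsilon)(1+K\epsilon)^d},$$
which is large enough once $\delta$ is small. Then $\mu\ge(1+K\epsilon)\delta$, so (12) implies
$$\Pi_{x'}\mathbb Z^N\cap\delta\,\Pi_{x'}\mathcal B=\{0\}.$$
This is property 3. By (13), $\delta^dB/\Delta=(1+O(\epsilon))/h$. Letting $\epsilon$ tend to zero sufficiently slowly with $\delta$ gives property 2. ∎

## Appendix B: Proof of Necessity in Theorem 4

We use a necessary condition from the Venkov–McMullen theorem [12]. If a convex polytope tiles space by translations, its projection along any face of codimension two is a parallelogram or a hexagon.

Suppose that along a sequence $\delta\to0$, the shapes $x'$ tend to $x$ and $R=B\,L_e(\delta)$ satisfies $\delta^dR\to1/G(x)$. Rescale so that $B=1$. The set $\mathcal K$ in (3) has disjoint integer translates, and its volume tends to $1$ by (4).

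Choose $\kappa$ with $(Dx)_\kappa$ maximal, and put $a'=Dx'$. Apply the linear map
$$\Phi(y)=\Big(\frac{y_\kappa}{Ra'_\kappa},\ \frac1\delta\Big(y_i-\frac{a_i'}{a_\kappa'}y_\kappa\Big)_{i\ne\kappa}\Big).$$
It sends the generator $R\,Dx'$ to $(1,0)$ and the generator $\delta De_i$ to $(o(1),\Pi_{x'}e_i)$. The closures of $\Phi\mathcal K$ therefore converge to the prism
$$\mathcal Z=[-\tfrac12,\tfrac12]\times\Pi_x[-\tfrac12,\tfrac12]^N.$$

The lattices $\Phi\mathbb Z^{N-1}$ pack $\Phi\mathcal K$ with density tending to $1$. Their minimum distances are thus bounded below, and their covolumes tend to $\operatorname{vol}\mathcal Z$. By Mahler's compactness theorem, a subsequence converges to a lattice. That lattice packs $\mathcal Z$ with density one, so $\mathcal Z$ tiles space.

Suppose $x$ has four distinct entries, indexed by a set $J$. Consider the generators $(1,0)$ and $(0,\Pi_xe_i)$ for $i\notin J$. The quotient by their span is
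$$\mathbb R^J/\operatorname{span}(\mathbf 1_J,x_J),$$
which has dimension two. Since $\mathcal Z$ is a zonotope, it has a face of codimension two parallel to that span. The projection along this face is generated by the images of the four vectors $e_j$, $j\in J$.

A linear dependence between two of these images would give a nonzero affine function that vanishes at the other two values $x_j$. This is impossible. The four generators are therefore pairwise independent, and the projection is an octagon. This contradicts the tiling condition. ∎
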